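# Noise and Sparsity in Unit-Sum Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of non-zero weights in $\ell_0\ell_1$-regularized unit-sum regression with an arbitrary design matrix. If the true weights satisfy the unit-sum and $\ell_1$-restrictions and the errors are spherically symmetric, we show that this number is stochastically decreasing in the noise level. For Gaussian errors we obtain a dimension-free concentration inequality, which extends the McCoy–Tropp inequality from cones to all polytopes that contain the mean. We characterize the designs of affinely independent columns for which sparsity increases along every realization of the noise. Finally, we show that allowing negative weights can make the solution sparser on average, and we determine exactly by how much.

## 1 Introduction

A regression whose weights sum to one cannot be shrunk to zero, so $\ell_1$-regularization produces only a limited amount of sparsity. For this reason Koning and Bekker (2019) add an $\ell_0$-restriction. For a $t$-vector $y$ and a $t\times m$ matrix $X$, they solve

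$$\min_\beta\|y-X\beta\|_2^2,\quad\text{s.t. }\sum_{i=1}^m\beta_i=1,\quad\|\beta\|_0\le k,\quad\|\beta\|_1\le1+2s,\tag{1}$$

where $s\ge0$ bounds the total size of the negative weights.

For orthogonal $X$, they make three observations about the sparsity delivered by the $\ell_1$-restriction. First, if the true weights are equal, more noise gives more sparsity. Second, sparsity is greatest at $s=0$. Third, in a noiseless example, more similar weights give less sparsity. They draw on this analysis in index tracking, where the design is far from orthogonal. We ask which of the three observations survive for a general design.

The mean number of non-zero weights is tied to the degrees of freedom of the fit. These equal the expected dimension of the face of a polyhedron on which the fit lies (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). Versions for unit-sum weights appear in Pouliot and Xie (2022) and Schmelzer and Hastie (2026). Han (2023) studies degrees of freedom as a function of the noise level, and we do not claim monotonicity of the mean as new. However, the mean does not determine the probability that a sparsity target is met.

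Less is known about the distribution. Bellec and Zhang (2021) bound the variance of the divergence of an estimator, which covers the size of the Lasso model. Exponential concentration of the face dimension is known for a cone with its apex at the mean (Amelunxen et al., 2014; McCoy and Tropp, 2014). Those proofs use a chi-square mixture representation that is specific to cones, for which the noise level plays no role.

Relaxing a restriction can have unexpected effects. Kaufman and Rosset (2014) show by example that it can lower the degrees of freedom, and Al-Ghattas (2026) shows that it can lower the risk. These results do not say how large such a reversal can be in (1).

Let $N_{k,s}$ be the number of non-zero elements of a sparsest solution to (1). Throughout, $X$ is fixed, its columns are not all equal, and

$$y=X\beta^*+\sigma\varepsilon,\qquad\sum_i\beta_i^*=1,\qquad\|\beta^*\|_1\le1+2s.\tag{2}$$

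The vector $\beta^*$ need not be sparse.

We obtain four results. [1] For every $X$, $k$ and $s$, and every spherically symmetric error density, $N_{k,s}$ is stochastically decreasing in $\sigma$. [2] For Gaussian errors, the concentration inequality of McCoy and Tropp holds with unchanged constants for every polytope that contains the mean. [3] For $s=0$ and affinely independent columns, the support shrinks along every realization of the noise exactly when the expected number of non-zeros is concave in $\beta^*$. Both properties amount to an angle condition on $X$. [4] For general designs, the second and third observations hold in expectation only up to the factors $1-(\frac12-s)_+^2$ and $\frac34$, both of which are sharp.

Section 2 expresses $N_{k,s}$ as a face dimension. Section 3 treats the designs that behave like orthogonal ones, and Section 4 treats arbitrary designs. Section 5 returns to index tracking.

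## 2 Sparsity as a Face Dimension

Let $K$ be the convex hull of the columns $x_1,\dots,x_m$, and let $d$ be its dimension. If $k=m$, the feasible fitted values form the $d$-dimensional polytope
$$K_s=(1+s)K-sK.$$

For a polytope $C\subset\mathbb R^t$, let $\Pi_C$ be the Euclidean projection onto $C$. Let $D_C(z)$ be the dimension of the face that has $\Pi_Cz$ in its relative interior. For a non-empty face $F$, possibly $C$ itself, let $P_F$ be the orthogonal projector onto the linear space parallel to $F$, and let
$$\mathcal N_F=\{n\mid n'(c-x)\le0\text{ for all }c\in C,\ x\in F\}$$
be its normal cone.

We use the following standard facts (see McMullen, 1975). The *cells* $F+\mathcal N_F$ cover $\mathbb R^t$ and overlap only in null sets. Each cell is an orthogonal product, on which $\Pi_C(x+n)=x$. The facets of $\mathcal N_G$ are the cones $\mathcal N_F$ for which $G$ is a facet of $F$.

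The next lemma extends the count of Koning and Bekker to arbitrary designs. It requires no general position assumption.

**Lemma 1.** *For every $y$, $N_{k,s}=\min(k,N_{m,s})$. For Lebesgue-almost every $y$,*
$$N_{m,0}=D_K(y)+1,\qquad N_{m,s}=\min\{d+1,\ D_{K_s}(y)+2\}\quad\text{if }s>0.$$

See the Appendix for the proof. So, outside a null set, $N_{k,s}$ is a non-decreasing function of $D_{K_s}(y)$.

From here on, $\|\cdot\|$ is the Euclidean norm, $Z\sim N(0,I_t)$, and $\Delta$ is the set of non-negative unit-sum vectors. If $\varepsilon=Z$, we write $\nu_s(\beta^*)=\mathbb E N_{m,s}$.

## 3 Non-Obtuse Design

In this section $s=0$, $k=m\ge3$, and the columns are affinely independent. Then $K$ is a simplex and the solution $\widehat\beta$ is unique.

Let $\tilde\beta(y)$ be the least squares weights under the unit-sum restriction alone. They are affine in $y$, so $\tilde\beta_i(y)=\tilde\beta_i(0)+a_i'y$ for some vectors $a_i$. These vectors span the space parallel to $K$ and sum to zero. Hence the kernel of $\Omega=(a_i'a_j)$ consists of the constant vectors. If $\varepsilon=Z$, then $\sigma^2\Omega$ is the covariance matrix of $\tilde\beta$.

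We call the design *non-obtuse* if $\Omega_{ij}\le0$ for all $i\ne j$. Geometrically, no two facets of $K$ meet at an obtuse angle.

**Proposition 1.** *The following are equivalent.*

*(i) The design is non-obtuse.*

*(ii) For every $\beta^*\in\Delta$ and every fixed $\varepsilon$, the support of $\widehat\beta$ is non-increasing in $\sigma>0$ with respect to inclusion.*

*(iii) For every $\sigma>0$, the function $\nu_0$ is concave on $\Delta$.*

The proof is in the Appendix. The step from (i) to (ii) adapts the monotonicity theory of linear complementarity problems (Cottle, 1972). Condition (i) is similar in spirit to the positive cone condition of Efron et al. (2004).

**Orthogonal design.** If $X'X=I_m$, then $\Omega_{ij}=-1/m$ for $i\neq j$. So $\nu_0$ is concave and symmetric, and therefore Schur-concave. At every noise level, moving two true weights towards each other weakly raises the expected number of non-zeros. Equal weights maximize it.

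**An obtuse design.** Take the columns $(0,0)'$, $(L,0)'$ and $(-L,L)'$ with $L\ge2$, and let $y=(1,0)'-\sigma(2,1)'$. There are two non-zero weights for $0<\sigma<\frac12$, one for $\frac12\le\sigma\le1$, and two again for $1<\sigma<2L+1$. A result for all designs can therefore not be proved one realization at a time.

## 4 General Case

We now drop the assumptions of Section 3. Let $C$ be any polytope with $0\in C$. The case of interest is a positive multiple of $K_s-X\beta^*$.

For a face $F$, the vector $v_F=(I-P_F)x$ does not depend on the choice of $x\in F$. We write $D$, $P$ and $v$ for the functions that equal $\dim F$, $P_F$ and $v_F$ on the cell of $F$, so that $\Pi_Cz=v+Pz$. Because $0\in C$,
$$v_F'n=x'n\ge0\qquad\text{for all }x\in F,\ n\in\mathcal N_F.\tag{3}$$

### 4.1 Flow between the cells

Let $\rho$ be a Gaussian density or a smooth function with compact support. We split the divergence of the vector field $\rho(z)z$ into a part along the face and a part normal to it:
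$$I_j=\int_{D=j}\{j\rho+z'P\nabla\rho\}\,dz,\qquad J_j=\int_{D=j}\{(t-j)\rho+z'(I-P)\nabla\rho\}\,dz.$$

If $G$ is a facet of $F$, let $u_{GF}$ be the outer unit normal of $F$ at $G$, within the affine hull of $F$. The divergence theorem in the first factor of each cell $F+\mathcal N_F$ gives
$$I_{j+1}=\sum_{\substack{G\subset F\\ \dim G=j,\ \dim F=j+1}}\ \int_{G+\mathcal N_F}\rho(z)\,z'u_{GF}\,dS(z),$$
where $dS$ is surface measure.

The outer unit normal of $\mathcal N_G$ at its facet $\mathcal N_F$ is $-u_{GF}$. So the divergence theorem in the second factor of each cell $G+\mathcal N_G$ expresses $J_j$ as minus the same sum. Thus $I_{j+1}=-J_j$. As $I_0=0$, the sum $\sum_{i\le j}(I_i+J_i)$ telescopes to $J_j$.

To simplify $J_j$, write $z=x+n$ with $x\in G$ and $n\in\mathcal N_G$, so that $(I-P)z=v+n$. As $\mathcal N_G$ is a cone, $c^{t-j}\int_{\mathcal N_G}\rho(x+cn)\,dn$ does not depend on $c>0$. Differentiating at $c=1$ shows that $(t-j)\rho+n'\nabla\rho$ integrates to zero over $\mathcal N_G$. Only the term $v'\nabla\rho$ remains, and we have proved the following.

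**Lemma 2.** *For every integer $j\ge0$,*
$$\int_{D\le j}\operatorname{div}(\rho z)\,dz=\int_{D=j}v'\nabla\rho\,dz=-\int_{D=j+1}\{(j+1)\rho+z'P\nabla\rho\}\,dz.\tag{4}$$

### 4.2 Sparsity as a function of $\sigma$

Fix $j<t$. Let $q(r)$ be the fraction of the sphere of radius $r$ around the origin on which $D\le j$. Take $\rho(z)=g(\|z\|)$, where $g\ge0$ is smooth with compact support in $(0,\infty)$. In polar coordinates, the first integral in (4) is a positive multiple of
$$\int_0^\infty q(r)\,\frac{d}{dr}\{r^tg(r)\}\,dr.\tag{5}$$

We claim that the second integral in (4) is non-positive. On the cell of a $j$-dimensional face $G$, write $z=x+\ell u$, where $x\in G$, $\ell>0$ and $u$ is a unit vector in $\mathcal N_G$. Put $a=v'u=x'u$, which is non-negative by (3). Then
$$v'z=\|v\|^2+a\ell,\qquad\frac{d\|z\|}{d\ell}=\frac{a+\ell}{\|z\|}.$$
The volume element contains the factor $\ell^{t-j-1}$. For fixed $x$ and $u$, the integral over $\ell$ is therefore
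$$\int_0^\infty w(\ell)\,\frac{d}{d\ell}g(\|x+\ell u\|)\,d\ell,\qquad w(\ell)=\ell^{t-j-1}\,\frac{\|v\|^2+a\ell}{a+\ell}.$$

If $t-j\ge2$, then $w$ is the product of the non-negative, non-decreasing functions $\ell^{t-j-2}$, $\ell/(a+\ell)$ and $\|v\|^2+a\ell$. If $t-j=1$, then $v=au$ and $w=a$. In both cases, integration by parts turns the integral into
$$-w(0+)\,g(\|x\|)-\int_0^\infty g(\|x+\ell u\|)\,dw(\ell)\le0,$$
which proves the claim.

So (5) is non-positive. Every non-negative test function on $(0,\infty)$ has the form $r^tg(r)$. Hence $q$ has a non-negative distributional derivative, and agrees almost everywhere with a non-decreasing function.

If $\varepsilon$ has a spherically symmetric density, then $\Pr\{D_C(\sigma\varepsilon)\le j\}=\mathbb E\,q(\sigma\|\varepsilon\|)$, which is thus non-decreasing in $\sigma$. Taking $C=K_s-X\beta^*$ and applying Lemma 1 gives our main result.

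**Proposition 2.** *Let $\varepsilon$ have a spherically symmetric density. For every polytope $C$ containing $0$, $D_C(\sigma\varepsilon)$ is stochastically non-increasing in $\sigma$. In particular, under (2),*
$$\sigma\mapsto\Pr(N_{k,s}\le j)$$
*is non-decreasing for all $X$, $k$, $s$ and $j$.*

For Gaussian errors, (4) also gives the rate of change. If $\rho$ is the density of $\sigma Z$, then $\operatorname{div}(\rho z)=-\sigma\,\partial\rho/\partial\sigma$. So, with $z=\sigma Z$,
$$\frac{d}{d\sigma}\Pr(D\le j)=\sigma^{-3}\,\mathbb E\big[v'z\,1_{\{D=j\}}\big].$$

Neither feasibility of $\beta^*$ nor spherical symmetry can be dropped, as two examples with $s=0$ show.

**Infeasible weights.** Let $t=1$, $X=(0,1)$ and $y=2+\sigma Z$. The probability of two non-zeros is positive, but it vanishes both as $\sigma\to0$ and as $\sigma\to\infty$.

**Correlated errors.** In the obtuse design of Section 3, let $y=(1,0)'-\sigma\zeta(2,1)'$ with $\zeta\sim N(0,1)$. As $L\to\infty$, the probability of a single non-zero tends to $\Pr(\frac12\le\sigma\zeta\le1)$, which is not monotone in $\sigma$. The failure persists for large finite $L$ and a nearby non-singular error covariance.

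### 4.3 Fluctuations

Evaluate $D$, $P$ and $v$ at $Z$, and put $Q=\|PZ\|^2$ and $R=v'Z$. By (3), $R\ge0$. With $\rho$ the standard normal density, the second equality in (4) reads
$$\mathbb E[(D-Q)1_{\{D=j+1\}}]=\mathbb E[R\,1_{\{D=j\}}].$$
Since $Q=0$ if $D=0$, multiplying by $b^{j+1}$ and summing over $j$ gives
$$\mathbb E[Db^D]=\mathbb E[(Q+bR)\,b^D],\qquad b>0.\tag{6}$$
At $b=1$ this is the usual degrees of freedom formula
$$\mathbb ED=\mathbb E[Z'\Pi_CZ]=:\delta(C).\tag{7}$$
For other values of $b$, identity (6) replaces the chi-square representation that is available for cones.

**Proposition 3.** *Let $C$ be a polytope containing $0$, and let $D=D_C(Z)$ and $\delta=\delta(C)$. For all real $\xi$,*
$$\mathbb Ee^{\xi D}\le\exp\Big\{\frac{e^{2\xi}-1}{2}\,\delta\Big\}.$$

We prove this in the Appendix. The right-hand side is the moment generating function of twice a Poisson variable with mean $\delta/2$. The Chernoff bound for that variable gives, for $u>0$,
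$$\Pr(D\ge\delta+u)\le\exp\Big\{-\frac{u^2}{4\delta+4u/3}\Big\},\qquad\Pr(D\le\delta-u)\le\exp\Big\{-\frac{u^2}{4\delta}\Big\}.\tag{8}$$
By Lemma 1 with $C=(K_s-X\beta^*)/\sigma$, the fluctuations of $N_{k,s}$ are at most of order $\sqrt\delta$, whatever the size or conditioning of $X$.

For cones, Proposition 3 is inequality (4.6) of McCoy and Tropp (2014). It implies $\operatorname{Var}D\le2\delta$, which can also be deduced from Theorem 2.2 of Bellec and Zhang (2021). McCoy and Tropp show that the constant 2 cannot be lowered for cones, and these are limits of polytopes.

Propositions 2 and 3 apply to least squares over any polytope that contains the mean. The constrained Lasso with a feasible true coefficient vector is one example.

### 4.4 Sparsity as a function of $s$ and $\beta^*$

For every $w\in C$ we have $(z-\Pi_Cz)'(w-\Pi_Cz)\le0$. Taking $w=0$, and completing the square for general $w$, we obtain
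$$\|\Pi_Cz\|^2\le z'\Pi_Cz,\qquad z'\Pi_Cz\ge z'w-\tfrac14\|w\|^2.\tag{9}$$

Let $\beta^*\in\Delta$ and $C=(K-X\beta^*)/\sigma$. The polytope for the budget $s$ is $C_s=(1+s)C-sC$. It contains $0$ and the point
$$W=(1+s)\Pi_C(Z)-s\Pi_C(-Z).$$
Put $c=1+2s$. By the symmetry of $Z$, $\mathbb E[Z'W]=c\,\delta(C)$. By Minkowski's inequality and (9), $\mathbb E\|W\|^2\le c^2\delta(C)$. Now apply (9) to $C_s$ with $w=(h/c)W$, where $h=\min(c,2)$. This gives
$$\delta(C_s)\ge\big(h-\tfrac14h^2\big)\delta(C)=\big\{1-(\tfrac12-s)_+^2\big\}\delta(C).$$

Next, let $\beta^*=\sum_ip_i\beta^{(i)}$ be a convex combination of elements of $\Delta$, and let $C^{(i)}=(K-X\beta^{(i)})/\sigma$. Then $w=\sum_ip_i\Pi_{C^{(i)}}Z$ lies in $C$, and $\mathbb E\|w\|^2\le\sum_ip_i\delta(C^{(i)})$. So (9) yields $\delta(C)\ge\frac34\sum_ip_i\delta(C^{(i)})$.

By Lemma 1, $\nu_0=\delta(C)+1$ and $\nu_s\ge\delta(C_s)+1$. This proves the two inequalities in our last result.

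**Proposition 4.** *For every design, all $\sigma>0$ and $s>0$, and all $\beta^*,\beta^{(i)}\in\Delta$,*
$$\nu_s(\beta^*)\ge\big\{1-(\tfrac12-s)_+^2\big\}\,\nu_0(\beta^*),\qquad\nu_0\Big(\sum_ip_i\beta^{(i)}\Big)\ge\frac34\sum_ip_i\,\nu_0(\beta^{(i)}).$$
*The first constant is best possible for each $s>0$, and the second is best possible as well.*

The Appendix constructs designs that approach both constants. So $s=0$ need not be the sparsest choice, even if the true weights are non-negative. A small budget for negative weights can remove almost a quarter of the non-zeros on average, but never more. For $s\ge\frac12$ no such reversal occurs.

## 5 Application: Index Tracking

In index tracking, $y$ holds the returns of an index and the columns of $X$ hold those of its constituents. With $s=0$ and no $\ell_0$-restriction, Koning and Bekker (2019) obtain 25 of 31 constituents for the Hang Seng and 78 of 85 for the DAX.

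Under (2) with Gaussian errors, dense portfolios at low noise are a feature of every design. Let all true weights be positive and let $2\le k\le d$. The $\ell_0$-restriction is needed to reach $k$ constituents exactly when $N_{m,s}>k$. The probability of this event tends to one as $\sigma\to0$, because $X\beta^*$ lies in the relative interior of $K_s$. By Proposition 2 it is non-increasing in $\sigma$.

Proposition 3 shows when this probability becomes small. By (7) and the standard bound on a Gaussian maximum,
$$\delta(C_s)\le\mathbb E\max_{w\in C_s}Z'w\le\bar\delta:=\frac{(1+2s)\sqrt{2\log m}}{\sigma}\,\max_i\|x_i-X\beta^*\|.$$
If $u=k-2-\bar\delta>0$, it follows that
$$\Pr(N_{m,s}>k)\le\exp\Big\{-\frac{u^2}{4\bar\delta+4u/3}\Big\}.$$

These statements place no condition on the correlations between the constituents. They concern fixed $k$ and $s$, and do not cover tuning parameters selected from the data.

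## 6 Appendix

**Proof of Lemma 1**: $N_{k,s}$ is determined by the face dimension.

*Proof.* If $N_{m,s}\le k$, the solutions to (1) are the $k$-sparse solutions of the problem with $k=m$, so $N_{k,s}=N_{m,s}$. For the first claim it remains to show that a solution $\widehat\beta$ with support $S$ and $|S|<k$ also solves the problem with $k=m$.

Let $g=X'(y-X\widehat\beta)$. For each $j\notin S$, $\widehat\beta$ solves the convex problem on the coordinates $S\cup\{j\}$. If $s>0$, there are therefore multipliers $\kappa$ and $\lambda\ge0$ such that
$$g_i=\kappa+\lambda\operatorname{sign}\widehat\beta_i\quad(i\in S),\qquad|g_j-\kappa|\le\lambda.$$
Either the $\ell_1$-restriction is slack and $\lambda=0$, or $\widehat\beta$ has elements of both signs. In both cases $(\kappa,\lambda)$ is determined by $(g_i)_{i\in S}$, and so does not depend on $j$. If $s=0$, the conditions read $g_i=\kappa$ on $S$ and $g_j\le\kappa$, and the same conclusion holds. Hence the optimality conditions of the full convex problem are satisfied.

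Now let $k=m$, and let the fit $\widehat y$ lie in the relative interior of a face $F$ of dimension $D$.

For the lower bounds, Fubini's theorem shows that for almost every $y$ in the cell of $F$, the fit avoids any given finite family of affine spaces of dimension less than $D$. The fit of a unit-sum vector with $N$ non-zeros lies in an affine space of dimension at most $N-1$, determined by its support. So $N\ge D+1$.

If $s>0$ and $D<d$, the $\ell_1$-restriction binds at every solution, since otherwise $\widehat y$ would lie in the relative interior of $K_s$. The positive weights then sum to $1+s$ and the negative weights to $-s$. The fit lies in an affine space of dimension at most $N-2$, determined by the sign pattern. So $N\ge D+2$.

For $s=0$, the matching upper bound is Carathéodory's theorem in $F$. For $s>0$, minimizing $\|\beta\|_1$ subject to $X\beta=\widehat y$ and $\sum_i\beta_i=1$ is a linear program whose equality constraints have rank $d+1$. A basic optimal solution has at most $d+1$ non-zeros.

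Furthermore, $F=(1+s)F_+-sF_-$ for some faces $F_\pm$ of $K$. The system
$$\sum_{x_i\in F_+}p_ix_i-\sum_{x_i\in F_-}q_ix_i=\widehat y,\qquad\sum p_i=1+s,\qquad\sum q_i=s$$
has rank $D+2$ and a non-negative solution. A basic non-negative solution gives a feasible $\beta=p-q$ with at most $D+2$ non-zeros. ∎

**Proof of Proposition 1**: Non-obtuseness, nested supports and concavity are equivalent.

*Proof.* Assume (i). The optimality conditions give $\widehat\beta=\tilde\beta(y)+\Omega\lambda$, with $\lambda\ge0$ and $\lambda_i\widehat\beta_i=0$. Let $w^\sigma$ and $\lambda^\sigma$ be $\widehat\beta/\sigma$ and $\lambda/\sigma$ at noise level $\sigma$, so that
$$w_i^\sigma=\beta_i^*/\sigma+a_i'\varepsilon+(\Omega\lambda^\sigma)_i.$$
For $\sigma<\tau$, put $h=\lambda^\sigma-\lambda^\tau$, with positive and negative parts $h_+$ and $h_-$. As $\beta^*\ge0$,
$$w^\sigma-w^\tau\ge\Omega h.\tag{A.1}$$

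If $h_i>0$, then $w_i^\sigma=0$, so $(\Omega h)_i\le0$. With (i), this gives $h_+'\Omega h_+\le h_+'\Omega h\le0$. Hence $h_+$ is a constant vector. It vanishes on the support of $w^\sigma$, so $h\le0$.

If $w_i^\tau>0$, then $\lambda_i^\tau=0$, and so $h_i=0$. It follows that $(\Omega h)_i\ge0$, and (A.1) gives $w_i^\sigma>0$. This proves (ii).

Next, write $\omega=\sigma^2$ and $\mu=X\beta^*$. Let $H(\mu,\omega)$ be the expectation of $P_F$, where $F$ is the face of $K$ that has $\Pi_K(\mu+\sigma Z)$ in its relative interior. Then $\nu_0=1+\operatorname{tr}H$.

The Lipschitz map $\Pi_K$ is the gradient of $\psi(y)=\frac12(\|y\|^2-\|y-\Pi_Ky\|^2)$, and its Jacobian on the cell of $F$ is $P_F$. So $H=\nabla_\mu^2\,\mathbb E\psi(\mu+\sqrt\omega Z)$, and the heat equation gives
$$\nabla_\mu^2\operatorname{tr}H=2\,\partial H/\partial\omega.$$
Both sides are continuous and vanish on directions orthogonal to $K$. Thus (iii) holds if and only if, for every $\mu\in K$, $H(\mu,\omega)$ is non-increasing in $\omega$ in the positive semidefinite order. Under (ii), the faces are nested for each $Z$, so their projectors are non-increasing. Hence (ii) implies (iii).

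Finally, assume (iii) and suppose that $\Omega_{12}>0$. As $m\ge3$, the vectors $a_1$ and $a_2$ are linearly independent, so the angle $\alpha$ between them lies in $(0,\pi/2)$. We regard $H$ as a quadratic form on their span. In this plane, $\{z\mid a_1'z\ge0,\ a_2'z\ge0\}$ is a wedge with opening angle $\pi-\alpha$. Let $e_1\perp a_1$ and $e_2\perp a_2$ be its unit edge vectors.

As $\omega\downarrow0$, $H(\mu,\omega)$ converges to the corresponding matrix for the tangent cone of $K$ at $\mu$. For $\mu$ in the relative interior of the facet $\beta_1=0$, the limit is $\frac12(I+e_1e_1')$. By monotonicity,
$$H(\mu,\omega)\preceq\tfrac12(I+e_1e_1')\qquad\text{for all }\omega>0.$$
By continuity, this bound also holds at a point $\mu_0$ in the relative interior of the face $\beta_1=\beta_2=0$.

The wedge has Gaussian measure $(\pi-\alpha)/(2\pi)$, and the cell of each of its edges is a quadrant. So
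$$H(\mu_0,\omega)\to\frac{\pi-\alpha}{2\pi}I+\frac14(e_1e_1'+e_2e_2')\qquad\text{as }\omega\downarrow0.$$
Subtracting the limit from the bound gives
$$\frac{\alpha}{2\pi}I+\frac14(e_1e_1'-e_2e_2')\succeq0.$$
The matrix $e_1e_1'-e_2e_2'$ has eigenvalues $\pm\sin\alpha$, so $\sin\alpha\le2\alpha/\pi$. This is false on $(0,\pi/2)$, which proves (i). ∎

**Proof of Proposition 3**: $\log\mathbb Ee^{\xi D}\le\frac12(e^{2\xi}-1)\delta$.

*Proof.* Like McCoy and Tropp (2014), we use the Gaussian logarithmic Sobolev inequality (Gross, 1975). For a locally Lipschitz function $\Psi$ of $Z$ for which the expectations below are finite, it states that
$$\mathbb E\big[(\Psi-\tfrac12\|\nabla\Psi\|^2)e^\Psi\big]\le\mathbb Ee^\Psi\,\log\mathbb Ee^\Psi.\tag{A.2}$$

Let $b=e^\xi$ and $T(z)=z+(b-1)\Pi_Cz$. This map sends $x+n\in F+\mathcal N_F$ to $bx+n$. So it maps each cell of $C$ affinely onto the corresponding cell of $bC$. It is a bi-Lipschitz bijection of $\mathbb R^t$, with Jacobian $I+(b-1)P$ and determinant $b^D$.

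Define $\Psi(w)=\frac12\|w\|^2-\frac12\|T^{-1}(w)\|^2$. A change of variables shows that
$$\mathbb E[f(Z)e^{\Psi(Z)}]=\mathbb E[f(T(Z))\,b^D]\tag{A.3}$$
for every measurable $f$ of polynomial growth. In particular, $\mathbb Ee^\Psi=\mathbb Eb^D$, and all expectations in (A.2) are finite.

At $w=T(z)$ we have $\nabla\Psi=w-\{I+(b^{-1}-1)P\}z$. Using $\Pi_Cz=v+Pz$ and $v\perp Pz$, we find
$$\Psi=\frac{b^2-1}{2}Q+(b-1)R+\frac{(b-1)^2}{2}\|v\|^2,\qquad\nabla\Psi=(b-1)v+(b-b^{-1})Pz,$$
where $Q=\|Pz\|^2$ and $R=v'z$. Consequently,
$$\Psi-\tfrac12\|\nabla\Psi\|^2=\frac{1-b^{-2}}{2}Q+(1-b^{-1})\,bR\ \ge\ \frac{1-b^{-2}}{2}(Q+bR).$$
The inequality holds because $R\ge0$ and $(1-b^{-1})-\frac12(1-b^{-2})=\frac12(1-b^{-1})^2$.

Let $\Lambda(\xi)=\log\mathbb Ee^{\xi D}$. Combining the last display with (A.2), (A.3) and (6) gives
$$\frac{1-e^{-2\xi}}{2}\,\frac{d\Lambda}{d\xi}\le\Lambda.$$
So $\Lambda(\xi)/(e^{2\xi}-1)$ is non-increasing on each side of zero, and it tends to $\delta/2$ at zero. It is therefore at most $\delta/2$ for $\xi>0$ and at least $\delta/2$ for $\xi<0$. Multiplying by $e^{2\xi}-1$ proves the claim in both cases. ∎

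**Proof of Proposition 4**: The constants $1-(\frac12-s)_+^2$ and $\frac34$ are best possible.

*Proof.* For $s\ge\frac12$, take positive true weights and let $\sigma\to0$. Then $\nu_s$ and $\nu_0$ both tend to $d+1$.

For the remaining cases, let $0\le s<\frac12$ and $\sigma=1$. Put $\theta=\frac12-s$ and $c=1+2s=2-2\theta$.

The expression $\delta(C)=\mathbb E[Z'\Pi_CZ]$ makes sense for every closed convex set containing $0$, and it is additive over Cartesian products. We write $C_M\to C$ if every point of $C$ is a limit of points of $C_M$ and every cluster point of such points lies in $C$. In that case the projections converge pointwise. As $0\le z'\Pi_{C_M}z\le\|z\|^2$, it follows that $\delta(C_M)\to\delta(C)$.

Let $\mathcal A$ be the ball of radius $\sqrt n$ in $\mathbb R^n$, and $\mathcal B$ the ball of radius $\theta$ in $\mathbb R^{n^2}$. Let $\mathcal C$ be the convex hull of $\mathcal A\times\{0\}$ and $\{0\}\times\mathcal B$. As $n\to\infty$, $\delta(\mathcal A)/n\to1$.

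The projection of $Z=(Z_1,Z_2)$ onto $c\,\mathcal C$ is $(u\sqrt nZ_1/\|Z_1\|,\ w\theta Z_2/\|Z_2\|)$, where $(u,w)$ maximizes
$$u\frac{\|Z_1\|}{\sqrt n}+\theta w\frac{\|Z_2\|}{n}-\frac{u^2}{2}-\frac{\theta^2w^2}{2n}\qquad\text{over }u,w\ge0,\ u+w\le c.$$
This function converges uniformly, in probability, to $u+\theta w-u^2/2$. The unique maximizer of the limit is $u=w=1-\theta$. Hence $Z'\Pi_{c\mathcal C}Z/n\to1-\theta^2$ in probability. These ratios are bounded in $L^2$, so
$$\delta(c\,\mathcal C)/n\to1-\theta^2.$$
For each $n$, replace the two balls by origin-symmetric polytopes, close enough to preserve both limits.

For $M>1$, let the columns of $X$ be the points
$$(a,0,0),\qquad(0,b,M),\qquad(0,0,M^2),$$
where $a$ and $b$ range over the vertices of $\mathcal A$ and $\mathcal B$. Let $\beta^*$ put equal weights on the first group, so that $X\beta^*=0$. We keep $n$ fixed and let $M\to\infty$.

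A point of $K$ with bounded last coordinate has weight $O(1/M)$ outside the first group. Conversely, any fixed non-negative last coordinate is reached with weight $O(1/M^2)$ on the last column. So $K\to\mathcal A\times\{0\}\times[0,\infty)$, and
$$\delta(K)\to\delta(\mathcal A)+\tfrac12.$$

Suppose $s>0$. By the symmetry of $\mathcal C$, $K_s\subset c\,\mathcal C\times\mathbb R$. For $x\in\mathcal C$, the set $K$ contains points $(x,h_+)$ and $(-x,h_-)$ with $0\le h_\pm\le M$. So $K_s$ contains a point $(cx,h)$ with $|h|\le cM$. It also contains $(0,0,(1+s)M^2)$ and $(0,0,-sM^2)$. Mixing $(cx,h)$ with one of these, with weight $O(1/M)$, reaches any prescribed last coordinate. Hence $K_s\to c\,\mathcal C\times\mathbb R$, and
$$\delta(K_s)\to\delta(c\,\mathcal C)+1.$$
By Lemma 1, the expected numbers of non-zeros differ from these values of $\delta$ by at most 2. Choosing $M$ large for each $n$, and letting $n\to\infty$, gives $\nu_s(\beta^*)/\nu_0(\beta^*)\to1-\theta^2$.

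Suppose $s=0$, so that $\theta=\frac12$ and $c=1$. Let $\bar\beta=(1-p)\beta^*+p\beta^\dagger$, where $p=M^{-1/2}$ and $\beta^\dagger$ selects the last column. Then $X\bar\beta=(0,0,M^{3/2})$. Mixing $(x,h_+)$ with the last column, with weight $O(M^{-1/2})$, shows that $K-X\bar\beta\to\mathcal C\times\mathbb R$. So
$$\nu_0(\bar\beta)\to\delta(\mathcal C)+2,\qquad(1-p)\nu_0(\beta^*)+p\,\nu_0(\beta^\dagger)\to\delta(\mathcal A)+\tfrac32.$$
The ratio of these limits tends to $\frac34$ as $n\to\infty$. ∎
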